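# Instance-Optimal Estimation of Numerical Distributions under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private estimators of numerical distributions come with worst-case guarantees, although their accuracy depends on the data. We determine the optimal Wasserstein error at every distribution on $[0,1]$, up to a universal constant. One two-round protocol attains it everywhere. No fully interactive protocol does better, even if it is told the distribution up to a factor of two and a small contamination. The cost of privacy is the value of a convex program in the gaps between quantiles, and this value equals one plus the Shannon entropy $H$ of the gaps up to a factor $O(\sqrt{\log\log n})$. For a constant privacy budget, we also show that one-round protocols lose exactly a factor $\Theta(\sqrt{\log\log n})$. The square wave mechanism and all other unimodal mechanisms incur error exponential in $H$, which is at least of order $n^{-1/3}$ in the worst case.

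## 1. Introduction

Under local differential privacy (LDP), each of $n$ users randomizes a value before the server sees it. When the values are numbers, such as incomes or arrival times, the server often wants their distribution, with error measured in Wasserstein distance. Zhao et al. [1] observed that the gap between mechanisms is much wider on spiky data than on smooth data. Worst-case analysis cannot explain this. We ask how small the error can be for a given distribution, and which property of the distribution decides it.

**Existing solutions.** The square wave mechanism [2] reports a noisy location and then deconvolves. Hierarchical and wavelet mechanisms [1], [3] divide the users among scales. For $\epsilon<1$, the guarantee in [1] is $O(\log n/(\epsilon\sqrt n))$ for every input. Liu, Chang and Hu [4] proved that, for related losses, smoothness does not remove this logarithm. Interactive methods such as AHEAD [5] adapt the hierarchy to the data, but are not known to be optimal. In the central model, Feldman et al. [6] achieve instance optimality up to polylogarithmic factors. In the local model, a logarithmic factor already separates the easiest distribution from the hardest, so a theory of individual instances must be accurate to finer factors.

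**Our proposal.** Define the noise level

$$\tau=\frac{e^{\epsilon/2}}{(e^\epsilon-1)\sqrt n},$$

which is about $1/(\epsilon\sqrt n)$ for $\epsilon\le1$. Cut $[0,1]$ at about $1/\tau$ equally spaced quantiles of a distribution $P$ with cumulative distribution function (cdf) $F$. The lengths $\ell_k$ of the pieces form a probability vector. We prove that the optimal error at $P$ has order

$$\tau\,\gamma(P)+\frac1{\sqrt n}\int_0^1\sqrt{F(t)(1-F(t))}\,dt .$$

The second term is the ordinary sampling error. In the first, $\gamma(P)$ is the value of a convex program in the lengths $\ell_k$, and is nearly their entropy $H(P)=\sum_k\ell_k\ln(1/\ell_k)$. The table shows some consequences for $\epsilon\le1$.

| Distribution | Optimal error | Lower bound for unimodal mechanisms |
|---|---|---|
| Support of box dimension below one | $\tau$ | $\tau$ |
| $k$ equal, equally spaced spikes, $2\le k<\lfloor1/\tau\rfloor$ | $\tau\ln k$ | $\tau k^{1/3}$ |
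| Uniform | $\tau\ln(1/\tau)$ | $\tau^{2/3}$ |

Our contributions are the following.

- We characterize the local minimax error of every distribution up to a universal constant, for all $\epsilon\le\frac13\ln n$, and attain it with two rounds (Theorem 1).
- We relate this error to the entropy of the quantile gaps, with the best possible gap (Theorem 2).
- We determine the exact order of the loss from using a single round (Theorem 3).
- We prove that mechanisms which blur the input pay exponentially in the entropy (Theorem 4).

**Roadmap.** Sections 2 and 3 give the background and the problem. Section 4 describes the protocol, and Section 5 proves its optimality. Section 6 evaluates the existing approaches against the optimum. Section 7 discusses related work, and Section 8 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $0<\epsilon\le\frac13\ln n$ and $\tau\le\frac12$. We write

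$$N=\lfloor1/\tau\rfloor,\qquad J=\lceil\log_2(1/\tau)\rceil,\qquad L=1+\ln J .$$

Note that $1/n\le\tau\le1/(\epsilon\sqrt n)$ and $1/N\le2\tau$.

### 2.1 Local Differential Privacy

**Definition 1.** An $\epsilon$-LDP protocol produces a transcript $Z$ whose density on inputs $x_1,\dots,x_n\in[0,1]$ has the form $\prod_iq_i(z\mid x_i)$, where $q_i(z\mid x)\le e^\epsilon q_i(z\mid x')$ for all $i,z,x,x'$. Its estimate is a function of $Z$.

The transcript includes all randomness of the server. This definition covers fully interactive protocols, in which users speak any number of times in an adaptive order with total budget $\epsilon$ each. There $q_i$ is the product of the likelihoods of the messages of user $i$ [7]. In a *one-round* protocol, each user sends one message that depends only on that user's input, private randomness, and public randomness.

### 2.2 Dyadic Intervals

Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. All intervals in a partition are closed on the left and open on the right, except that the last one is closed. If $s\in(0,1]$ is a multiple of $2^{-d}$ with $d\ge1$, then the prefix ending at $s$ is a disjoint union of at most two intervals of $\mathcal D_1$ and at most one interval from each of $\mathcal D_2,\dots,\mathcal D_d$. We call this its *dyadic decomposition*.

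### 2.3 Grids and Factorizations

A *grid* is a finite set $S\subset[0,1]$ containing $0$ and $1$. It cuts $[0,1]$ into cells $I_1,\dots,I_K$ of lengths $\ell_1,\dots,\ell_K$. Let $\ell_S(t)$ be the length of the cell containing $t$. The entropy of the grid is

$$H(S)=\sum_k\ell_k\ln(1/\ell_k)=\int_0^1\ln(1/\ell_S(t))\,dt .$$

A *factorization* consists of Euclidean vectors $u_1,\dots,u_K$ and $v_1,\dots,v_K$ with $\|u_i\|\le1$ and $\langle u_i,v_k\rangle=\mathbf 1(i\le k)$. This is the object behind factorization mechanisms [8], [9]. Define

$$\gamma(S)=\min\sum_k\ell_k\|v_k\|,\tag{1}$$

where the minimum is over factorizations. Every factorization has $\|v_k\|\ge1$, so $\gamma(S)\ge1$.

## 3. Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

The inputs are independent samples from an unknown distribution $Q$ on $[0,1]$ with cdf $F_Q$. A protocol $\mathcal A$ outputs a cdf $\hat F$, and its expected Wasserstein error is

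$$\operatorname{err}(\mathcal A,Q)=\mathbb E\int_0^1|\hat F(t)-F_Q(t)|\,dt .$$

A protocol that always outputs $P$ has no error at $P$. Optimality at $P$ must therefore be measured over a neighborhood, as in [6].

**Definition 2.** Let $\mathcal N(P)$ be the set of distributions $Q$ with $Q(A)\le2P(A)+\tau$ and $P(A)\le2Q(A)+\tau$ for all measurable $A$. Put

$$\operatorname{err}^*(\mathcal A,P)=\sup_{Q\in\mathcal N(P)}\operatorname{err}(\mathcal A,Q),\qquad\mathcal R(P)=\inf_{\mathcal A}\operatorname{err}^*(\mathcal A,P).$$

The infimum is over all $\epsilon$-LDP protocols, including those designed for $P$. The *competitive ratio* of $\mathcal A$ is $\sup_P\operatorname{err}^*(\mathcal A,P)/\mathcal R(P)$.

**Quantile gaps.** Let $F$ be the cdf of $P$ and $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. Put $z_0=0$, $z_N=1$, and $z_k=F^{-1}(k/N)$ for $0<k<N$. The *quantile grid* is $S_P=\{z_0,\dots,z_N\}$, with repeated points merged. Every open gap $(z_{k-1},z_k)$ has $P$-mass at most $1/N$. We write

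$$H(P)=H(S_P),\qquad\gamma(P)=\gamma(S_P),\qquad B(P)=\int_0^1\sqrt{F(1-F)}\,dt .$$

The functional $B$ controls the error of the empirical distribution without privacy [13].

### 3.2 Hierarchical Frequency Oracles

Fix probabilities $w_1,\dots,w_J$. Each user is assigned level $j$ with probability $w_j$ and applies optimized unary encoding [10] to $\mathcal D_j$. That is, the user sends an independent bit $Y_I$ for each $I\in\mathcal D_j$. The bit equals one with probability $1/2$ if the input lies in $I$, and with probability $q=1/(e^\epsilon+1)$ otherwise. This is $\epsilon$-LDP.

With $\kappa=1/(1/2-q)$, the variable $\zeta_I=\mathbf 1(\text{level}=j)\,\kappa(Y_I-q)/w_j$ satisfies

$$\mathbb E\zeta_I=Q(I),\qquad|\zeta_I|\le\frac\kappa{w_j},\qquad\mathbb E\zeta_I^2\le\frac{8n\tau^2+\kappa^2Q(I)}{w_j},\qquad\kappa^2\le16e^\epsilon n\tau^2.\tag{2}$$

We write $\hat p_I$ for the average of $\zeta_I$ over the participating users.

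### 3.3 Randomization in the Numerical Domain

LDP bounds the range of a log-likelihood. Mechanisms that blur the input also bound its total variation.

**Definition 3.** For $V\ge1$, a protocol has *variation at most $V$* if each function $x\mapsto\ln q_i(z\mid x)$ has total variation at most $V\epsilon$ on $[0,1]$.

If each user sends one message whose likelihood is unimodal in $x$, then one can take $V=2$. This covers the square wave mechanism [2], the piecewise mechanism [11], Laplace noise, threshold queries, and randomized response on bins. Their parameters may be chosen adaptively, and the decoder is arbitrary.

## 4. Our Proposal

### 4.1 Intuition

Between two consecutive quantiles, the cdf changes by $O(\tau)$, which is below the noise. A long gap should therefore cost a single estimate, and that estimate should be especially accurate because it is used over a long interval. Problem (1) makes the best such allocation of accuracy.

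The quantiles themselves need not be found. A cell of length $2^{-j}$ already has an error of about $j\tau$, so it may be left unsplit once its mass falls to $O(j\tau)$. This slack lets the first round find a good grid with no logarithmic overhead.

### 4.2 Grid Selection

In the first round, $\lfloor n/2\rfloor$ users run the oracle of Section 3.2 with $w_j\propto j^{-3/2}$, so that $w_j\ge j^{-3/2}/3$. Starting from the two intervals of $\mathcal D_1$, the server recursively halves each current interval $I\in\mathcal D_j$ for which

$$j<J\quad\text{and}\quad\hat p_I\ge6j\tau .$$

The unsplit intervals $I_1,\dots,I_K$ are the cells of a grid $\hat S$. Let $\hat I(t)$ be the cell containing $t$, and let $2^{-\hat d(t)}$ be its length.

Put $G_k=Q(I_1\cup\dots\cup I_k)$. The server estimates $G_k$ by summing $\hat p_I$ over the dyadic decomposition. Clipping to $[0,1]$ and taking running maxima gives pilot values $\hat G_1\le\dots\le\hat G_K$.

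Let $T=\lfloor e^\epsilon\rfloor$. Cells with the same value of $\lfloor T\hat G_k\rfloor$ form a class. Each class is cut into two *blocks*, one holding its first cell and one holding the rest, if any. The blocks receive distinct labels in $\{1,\dots,2T+2\}$.

### 4.3 Encoding

The server computes an optimal factorization $(u_k,v_k)$ for $\hat S$. After adding a coordinate, we may assume $\|u_k\|=1$. In the second round, each remaining user receives an independent standard Gaussian vector $g$. A user with input in $I_k$ forms the pair $(b,\sigma)$, where $b$ is the label of the block of $I_k$ and

$$\sigma=\operatorname{sign}\langle g,y_k\rangle,\qquad y_k=(u_k,1)/\sqrt2 .$$

The random sign is the construction of Duchi, Jordan and Wainwright [12].

### 4.4 Perturbation

Let $\kappa'=(e^\epsilon+4T+3)/(e^\epsilon-1)$. With probability $1/\kappa'$ the user reports the true pair. Otherwise the user reports a uniformly random one of the $4T+4$ possible pairs. This is randomized response with budget $\epsilon$. Denote the report by $(b',\sigma')$. Every user speaks once, so the protocol is $\epsilon$-LDP.

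### 4.5 Aggregation

Fix $k$. The server assigns a vector $V_b$ to each label and averages

$$\sqrt{\pi/2}\;\kappa'\,\sigma'\langle g,V_{b'}\rangle\tag{3}$$

over the second-round users. Call a block *straddling* if it contains both $I_k$ and $I_{k+1}$.

- If $\hat G_k\le1/2$, take $V_b=\sqrt2(0,1)$ for blocks contained in $I_1\cup\dots\cup I_k$, and $V_b=\sqrt2(v_k,0)$ for a straddling block. Let $\tilde G_k$ be the average of (3).
- If $\hat G_k>1/2$, take $V_b=\sqrt2(0,1)$ for blocks contained in $I_{k+1}\cup\dots\cup I_K$, and $V_b=\sqrt2(-v_k,1)$ for a straddling block. Let $\tilde G_k$ be one minus the average of (3).

All other $V_b$ are zero.

### 4.6 Post-Processing

Let $\tilde F$ equal $\tilde G_k$ on $I_k$. The output $\hat F$ is a cdf nearest to $\tilde F$ in $L^1$. By the triangle inequality, this step at most doubles the error. We call the whole protocol $\mathcal A_2$.

### 4.7 Discussion

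The protocol depends only on $n$ and $\epsilon$, and its grid has at most $2/\tau$ cells. Problem (1) is convex in the Gram matrix $\Gamma$ of the $u_i$. Indeed, the best $v_k$ has $\|v_k\|^2=h_k^\top\Gamma^{-1}h_k$, where $h_k=(\mathbf 1(i\le k))_i$. The reciprocal of this quantity is $\min\{a^\top\Gamma a:\langle a,h_k\rangle=1\}$, which is concave in $\Gamma$. A solution within a constant factor of the optimum suffices for our bounds.

## 5. Theoretical Analysis

We first establish two properties of $\gamma$. We then bound the error of $\mathcal A_2$ and prove a matching lower bound.

### 5.1 The Factorization Cost

**Lemma 1.** Every grid $S$ with $K$ cells satisfies $1+H(S)\le9\gamma(S)$ and

$$\gamma(S)\le C\min\Big\{\ln(2K),\ \int_0^1\Big(1+\ln\frac1{\ell_S(t)}\Big)^{3/2}dt,\ (1+H(S))\sqrt{1+\ln\ln(3K)}\Big\}.$$

*Proof.* Take an optimal factorization. Rank the cells by increasing $\|v_k\|$, and let $r_k$ be the rank of cell $k$. The $r$ cells of smallest rank, renumbered from left to right, again form a factorization. Hilbert's inequality, applied in each coordinate and combined with Cauchy–Schwarz, gives for these cells

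$$r\Big(\sum_{s\le r}\frac1s-1\Big)=\sum_{i\ne k}\frac{\langle u_i,v_k\rangle}{k-i}\le\pi r\max_k\|v_k\| .$$

Hence $\pi\|v_k\|\ge\ln r_k-\frac12$ for every cell. Gibbs' inequality with weights proportional to $r_k^{-2}$ yields

$$H(S)\le2\sum_k\ell_k\ln r_k+\ln(\pi^2/6)\le2\pi\gamma(S)+\tfrac32 .$$

Since $\gamma(S)\ge1$, the first claim follows.

For the second claim, choose $0=t_0<\dots<t_K=1$ with $t_k-t_{k-1}=p_k=(\ell_k+1/K)/2$. The interval $(t_{k-1},t_k]$ contains a multiple $s_k$ of $2^{-d_k}$, where

$$d_k=\lfloor\log_2(1/p_k)\rfloor+1\le2+\log_2\min\{K,1/\ell_k\}.$$

Let $D=\max_kd_k$, and take positive weights with $\sum_{j\le D}w_j\le1$. For $I\in\mathcal D_j$ and $1\le j\le D$, let $u_i$ have coordinate $\sqrt{w_j}\,\mathbf 1(t_{i-1}\in I)$. Let $v_k$ have coordinate $1/\sqrt{w_j}$ at the intervals in the dyadic decomposition of the prefix ending at $s_k$, and zero elsewhere. Then $\langle u_i,v_k\rangle=\mathbf 1(t_{i-1}<s_k)=\mathbf 1(i\le k)$, and $\|v_k\|^2\le2\sum_{j\le d_k}1/w_j$. The choices $w_j=1/D$, $w_j=1/(2j^2)$ and $w_j=1/(j(1+\ln D))$ give the three bounds. ∎

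The next lemma shows that a grid is not much more expensive than $S$ unless it is substantially finer than $S$. Write $\ln_+=\max\{\ln,0\}$.

**Lemma 2.** For any grids $S$ and $S'$,

$$\gamma(S')\le C\gamma(S)+C\int_0^1\ln_+^2\frac{\operatorname{dist}(t,S)}{\ell_{S'}(t)}\,dt .$$

The proof is in Appendix A.

### 5.2 The Approximation Error

**Lemma 3.** If the data come from $Q\in\mathcal N(P)$, then:

1. $\mathbb E\int_0^1\hat d(t)\,dt\le C(1+H(P))$;
2. $\mathbb E\gamma(\hat S)\le C\gamma(P)$;
3. $\mathbb E\int_0^1Q(\hat I(t))\,dt\le C\tau(1+H(P))$;
4. the event $\mathcal E=\{\max_k|\hat G_k-G_k|\le2/T\}$ has probability at least $1-C\tau$.

The proof is in Appendix B. Since $|G_k-F_Q(t)|\le Q(I_k)$ for $t\in I_k$, part 3 bounds the error caused by the grid.

### 5.3 The Estimation Error

**Lemma 4.** Conditionally on the first round, $\tilde G_k$ is unbiased for $G_k$. On $\mathcal E$, its conditional variance is at most

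$$C\Big(\tau^2\|v_k\|^2+\frac{\min\{G_k,1-G_k\}}n\Big).$$

*Proof.* For a unit vector $y$, we have $\mathbb E[\operatorname{sign}\langle g,y\rangle\,g]=\sqrt{2/\pi}\,y$. A uniformly random report contributes zero in expectation. Thus, for a user in cell $i$ and block $b$, the mean of (3) is $\langle y_i,V_b\rangle$. This equals $\mathbf 1(i\le k)$ in the first case of Section 4.5 and $\mathbf 1(i>k)$ in the second. This proves unbiasedness.

Let $Q_b$ be the mass of block $b$. The reported label is independent of $g$ and equals $b$ with probability at most $Q_b+1/T$. Also $\kappa'^2/n\le CT\tau^2$. The variance is therefore at most

$$CT\tau^2\sum_b(Q_b+1/T)\|V_b\|^2.\tag{4}$$

On $\mathcal E$, the cells of a class after its first one have total mass at most $5/T$. A straddling block consists of such cells, so it contributes at most $C\|v_k\|^2/T$ to the sum in (4).

If $\hat G_k\le1/2$, the other blocks with $V_b\neq0$ have total mass at most $G_k$. Their number is at most $2(T\hat G_k+1)\le2TG_k+6$. Moreover, $G_k\le\min\{G_k,1-G_k\}+4/T$. If $\hat G_k>1/2$, the same statements hold with $1-G_k$ in place of $G_k$ and with $8$ in place of $6$.

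Hence (4) is at most $CT\tau^2(\min\{G_k,1-G_k\}+\|v_k\|^2/T)$. Finally, $T\tau^2\le C(1/n+\tau^2)$ and $\|v_k\|\ge1$. ∎

### 5.4 The Lower Bound

All our lower bounds use the following family. Let $P_0,\mu_1,\dots,\mu_m$ be distributions, and let $\rho_b>0$ satisfy $\sum_b\rho_b\mu_b\le P_0$. Draw independent $\xi_b\in[-\rho_b/4,\rho_b/4]$ with densities $(4/\rho_b)\cos^2(2\pi\xi_b/\rho_b)$, and let the data come from

$$Q_\xi=P_0+\sum_b\xi_b(\mu_b-P_0).$$

Then $P_0/2\le Q_\xi\le3P_0/2$. For a given protocol, define

$$e(t)=\mathbb E|\hat F(t)-F_{Q_\xi}(t)|,\qquad s_i(x)=\frac{q_i(Z\mid x)}{\int q_i(Z\mid y)\,Q_\xi(dy)} .$$

The protocol has error at least $\int_0^1e(t)\,dt$ on some $Q_\xi$. For $a\in\mathbb R^m$, put

$$\nu_a=\sum_ba_b(\mu_b-P_0),\qquad\mathcal I(a)=\sum_{i=1}^n\mathbb E\Big(\int s_i\,d\nu_a\Big)^2+16\pi^2\sum_b\frac{a_b^2}{\rho_b^2}.$$

The next lemma is an absolute-error form of the van Trees inequality [14].

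**Lemma 5.** For every $t$ and every $a\ne0$,

$$e(t)\ge\frac{|\nu_a([0,t])|}{2\sqrt{\mathcal I(a)}}.\tag{5}$$

In addition, any two distributions $\mu,\mu'$ satisfy $\sum_i\mathbb E\big(\int s_i\,d(\mu-\mu')\big)^2\le4/\tau^2$.

The proof is in Appendix C.

**Lemma 6.** Every $P$ satisfies $\mathcal R(P)\ge\tau/150$ and $\mathcal R(P)\ge c\,(\tau\gamma(P)+B(P)/\sqrt n)$.

*Proof.* Fix a protocol $\mathcal A$ and write $R=\operatorname{err}^*(\mathcal A,P)$.

*Step 1: the noise level.* Take $P_0=(1-\tau/2)P+(\tau/4)(\delta_0+\delta_1)$, $\mu_1=\delta_0$, $\mu_2=\delta_1$, and $\rho_1=\rho_2=\tau/4$. Every $Q_\xi$ lies in $\mathcal N(P)$. For $a=(1,-1)$, we have $\nu_a([0,t])=1$ on $[0,1)$ and $\mathcal I(a)\le(4+512\pi^2)/\tau^2$. So (5) gives $R\ge\tau/150$.

*Step 2: the privacy term.* For $1\le k\le N$, let $\mu_k$ be the law of $F^{-1}(U)$, with $U$ uniform on $((k-1)/N,k/N)$. It is supported in $[z_{k-1},z_k]$, and $P=\frac1N\sum_k\mu_k$. Take $P_0=P$ and $\rho_k=1/N$.

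Write $\mathcal I(a)=a^\top\Omega a$. The matrix $\Omega$ is positive definite, and Lemma 5 gives

$$\Omega_{kk}\le4/\tau^2+16\pi^2N^2\le(13/\tau)^2 .$$

Let $f_t=(\mu_i([0,t])-F(t))_{i\le N}$, so that $\nu_a([0,t])=\langle a,f_t\rangle$. Choosing $a=\Omega^{-1}f_t$ in (5) yields $e(t)\ge\frac12\|\Omega^{-1/2}f_t\|$.

We now turn $\Omega$ into a factorization. In each nonempty gap $(z_{k-1},z_k)$, choose $t_k$ where $e$ is at most its average over the gap. For indices $i,k$ of nonempty gaps, and with $\mathbf e_i$ the standard basis, put

$$u_i=\frac1{\sqrt3}\Big(\frac\tau{13}\Omega^{1/2}\mathbf e_i,\ \mathbf e_i,\ 1\Big),\qquad v_k=\sqrt3\Big(\frac{13}\tau\Omega^{-1/2}f_{t_k},\ \big(1-\mu_k([0,t_k])\big)\mathbf e_k,\ F(t_k)\Big).$$

Then $\|u_i\|\le1$. Since $\mu_i([0,t_k])$ is one for $i<k$ and zero for $i>k$, we get $\langle u_i,v_k\rangle=\mathbf 1(i\le k)$. Therefore

$$\gamma(P)\le\sqrt3\Big(\frac{26}\tau\int_0^1e(t)\,dt+2\Big)\le\sqrt3\Big(\frac{26R}\tau+2\Big).$$

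Together with Step 1, this gives $R\ge c\tau\gamma(P)$.

*Step 3: the sampling term.* Keep $P_0=P$. For $1\le r\le\log_2n$, now let $\mu_r$ be the law of $F^{-1}(U)$ with $U$ uniform on $(2^{-r-1},2^{-r})$, and take $\rho_r=2^{-r-1}$.

Given $Z$ and $\xi$, the function $s_i$ is the posterior density of the input of user $i$ with respect to $Q_\xi$. Jensen's inequality thus gives, for $a=\mathbf e_r$,

$$\mathbb E\Big[\Big(\int s_i\,d\nu_a\Big)^2\,\Big|\,\xi\Big]\le\int\Big(\frac{d\nu_a}{dQ_\xi}\Big)^2dQ_\xi\le2^{r+2}.$$

As $2^r\le n$, we obtain $\mathcal I(\mathbf e_r)\le Cn2^r$.

If $2/n\le F(t)\le1/2$, choose $r$ with $2^{-r}\le F(t)<2^{1-r}$. Then $\nu_a([0,t])=1-F(t)\ge1/2$, and (5) gives $e(t)\ge c\sqrt{F(t)/n}$. If $F(t)<2/n$, then $\sqrt{F(t)/n}\le2\tau$. Consequently

$$\int_{\{F\le1/2\}}\sqrt{F/n}\,dt\le CR+2\tau .$$

Reflecting $[0,1]$ gives the same bound for the region $F>1/2$, with $1-F$ in place of $F$. Step 1 absorbs the terms $2\tau$. ∎

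### 5.5 The Overall Bound

**Theorem 1.** For every distribution $P$ on $[0,1]$,

$$c\Big(\tau\gamma(P)+\frac{B(P)}{\sqrt n}\Big)\le\mathcal R(P)\le\operatorname{err}^*(\mathcal A_2,P)\le C\Big(\tau\gamma(P)+\frac{B(P)}{\sqrt n}\Big).$$

In particular, the competitive ratio of $\mathcal A_2$ is bounded by a universal constant.

*Proof.* The lower bound is Lemma 6. For the upper bound, fix $Q\in\mathcal N(P)$. For $t\in I_k$,

$$\min\{G_k,1-G_k\}\le4F(t)(1-F(t))+\tau+Q(\hat I(t)).$$

Also $\sqrt{y/n}\le y+1/n\le y+\tau$ for all $y\ge0$. By Lemma 4, on $\mathcal E$ the conditional expected error given the first round is thus at most

$$C\Big(\int_0^1Q(\hat I(t))\,dt+\tau\gamma(\hat S)+\frac{B(P)}{\sqrt n}\Big).$$

Outside $\mathcal E$, the error is at most one. Take expectations, apply Lemma 3, and use $1+H(P)\le9\gamma(P)$. ∎

Only Step 1 of Lemma 6 uses the additive $\tau$ in Definition 2. For the purely multiplicative neighborhoods of [6], Theorem 1 therefore holds up to an additive $O(\tau)$.

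**Theorem 2.** Every $P$ satisfies

$$\tfrac19\,(1+H(P))\le\gamma(P)\le C(1+H(P))\sqrt L .$$

For every $\tau$, each inequality is attained up to a universal constant by some $P$.

*Proof.* The inequalities are Lemma 1 with $K\le N$. A point mass attains the first. Appendix D gives a distribution that attains the second. ∎

**Examples.** Let $\epsilon\le1$, so that $\mathcal R(P)$ has order $\tau\gamma(P)$. Lemma 1 gives the following.

- If $P$ is supported on $k$ points, then $S_P$ has at most $k+1$ cells, and $\mathcal R(P)\le C\tau\ln(2k)$. Equal masses at the points $j/(k+1)$, $1\le j\le k<N$, have $H(P)=\ln(k+1)$ and attain this order.
- We always have $\ell_{S_P}(t)\ge\operatorname{dist}(t,\operatorname{supp}P\cup\{0,1\})$. If the support has upper box dimension below one, then $\gamma(P)$ stays bounded as $n$ grows, and $\mathcal R(P)$ has order $\tau$.
- If $P$ has a density bounded by $A$, then every gap has length at least $1/(AN)$, and at least half of the gaps have length at most $2/N$. So $H(P)\ge\ln(N/2)/(2A)$, and $\mathcal R(P)$ has the largest possible order $\tau\ln(1/\tau)$ for fixed $A$.

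Spiky distributions are thus the easy instances, and smooth ones are among the hardest. For $\epsilon\ge1$, Theorem 1 also shows that the privacy term is dominated by the sampling term exactly when $e^{\epsilon/2}$ is at least of order $\gamma(P)/B(P)$.

## 6. Evaluation of Existing Approaches

We now compare two families of protocols with $\mathcal R(P)$. In this section $\epsilon\le1$.

### 6.1 Impact of Interaction

A single round must serve many resolutions at once. The next lemma shows that doubly exponentially spaced resolutions compete for one budget.

For $m\ge3$, let $K_m=2^{2^m}$ and $A_m=K_m^{1/8}$. Put $c_r=1/r$ if $A_m<|r|\le A_m^2$, and $c_r=0$ otherwise. Then

$$\sum_rc_r=0,\qquad\sum_rc_r^2\le\frac2{A_m},\qquad\sum_{r>0}c_r\ge2^{m-4}.\tag{6}$$

Number the intervals of $\mathcal D_{2^m}$ from left to right. Call $k$ *interior* if the intervals $k-A_m^2,\dots,k+A_m^2$ all lie in one interval of $\mathcal D_{2^{m-1}}$. At least half of the indices are interior.

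Let $u$ map $[0,1]$ into the unit ball of a Hilbert space, and let $\bar u_k$ be its average over interval $k$. Define

$$\Phi_{m,k}=\sum_rc_r\bar u_{k-r},\qquad\beta_m=\frac1{K_m}\sum_{k\text{ interior}}\|\Phi_{m,k}\|^2 .$$

**Lemma 7.** $\sum_{m\ge3}\beta_m\le64$.

*Proof.* Let $E_mu$ be the conditional expectation of $u$ given $\mathcal D_{2^m}$. Since $\sum_rc_r=0$, for interior $k$ we may replace the values of $E_mu$ in $\Phi_{m,k}$ by those of $E_mu-E_{m-1}u$. The partial sums of $\sum_{r\ge1}\sin(r\theta)/r$ are bounded by $2$ in absolute value, so $|\sum_rc_re^{ir\theta}|\le8$. Parseval's identity gives $\beta_m\le64\|E_mu-E_{m-1}u\|_{L^2}^2$. These martingale differences are orthogonal, and $\|u\|_{L^2}\le1$. ∎

**Theorem 3.** The best competitive ratio of a one-round protocol lies between $c\sqrt L$ and $C\sqrt L$. The upper bound is attained by a protocol with error at most $C\tau(1+H(P))\sqrt L$ on $\mathcal N(P)$, for every $P$.

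*Proof. Upper bound.* Half of the users run the grid selection of Section 4.2. At the same time, the others run the oracle of Section 3.2 with $w_j\propto1/j$, so that $w_j\ge1/(jL)$. The server estimates each $G_k$ from the second group, using the dyadic decomposition, and post-processes as in Section 4.6.

Each user contributes at only one level. By (2), the estimate for a cell of length $2^{-d}$ is unbiased and has variance at most $C\tau^2\sum_{j\le d}1/w_j\le C\tau^2Ld^2$. Parts 1 and 3 of Lemma 3 give the stated error. Lemmas 1 and 6 then bound the ratio.

*Lower bound.* Let $M=\lfloor\log_2\log_2(1/\tau)\rfloor$. Every ratio is at least one, so we may assume $M\ge6$. Then $M\ge cL$.

Fix a one-round protocol and put

$$u(x)=\frac\tau2\Big(\frac{q_i(\cdot\mid x)}{q_i(\cdot\mid0)}-1\Big)_{i\le n}.$$

We view the $i$-th coordinate in $L^2$ of the law of the public randomness and message $i$ when user $i$ has input $0$. Since $e^\epsilon-1\le2\epsilon$, we have $\|u(x)\|\le1$. In one round, this pair has density $\int q_i(\cdot\mid y)Q(dy)\ge e^{-\epsilon}q_i(\cdot\mid0)$ under any data distribution $Q$. Hence every signed measure $\nu$ of total mass zero satisfies

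$$\sum_i\mathbb E\Big(\int s_i\,d\nu\Big)^2\le\frac{4e}{\tau^2}\Big\|\int u\,d\nu\Big\|^2.\tag{7}$$

By Lemma 7, some $m\in[M/2,M]$ has $\beta_m\le128/M$. For this $m$, we have $K_m\le1/\tau$ and $A_m\ge cM$. Draw $x_k$ uniformly from interval $k$ of $\mathcal D_{2^m}$, independently for each $k$. By (6),

$$\mathbb E\Big\|\sum_rc_ru(x_{k-r})\Big\|^2\le\|\Phi_{m,k}\|^2+\frac2{A_m}.$$

We can therefore fix points $x_k$ for which the average of $\|\sum_rc_ru(x_{k-r})\|^2$ over interior $k$ is at most $C/M$.

Let $P$ be uniform on these points. Apply Lemma 5 with $P_0=P$, $\mu_k=\delta_{x_k}$ and $\rho_k=1/K_m$. For $t$ in an interior interval $k$, choose $a$ so that $\nu_a=\sum_rc_r\delta_{x_{k-r}}$. Then $\nu_a([0,t])\ge2^{m-4}$. By (6) and (7), the average of $\mathcal I(a)$ over interior $k$ is at most $C/(M\tau^2)$. Inequality (5) and the convexity of $y\mapsto y^{-1/2}$ give

$$\operatorname{err}^*(\mathcal A,P)\ge c\tau2^m\sqrt M .$$

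On the other hand, $P$ has $K_m$ atoms, so $\mathcal R(P)\le C\tau2^m$. ∎

Thus no interactive method can improve on this fixed hierarchical mechanism by more than $O(\sqrt{\log\log n})$ on any neighborhood. Two rounds obtain all of the available gain.

### 6.2 Impact of Blurring

**Theorem 4.** Every protocol $\mathcal A$ with variation at most $V$ satisfies, for every $P$,

$$\operatorname{err}^*(\mathcal A,P)\ge c\,\tau\Big(\frac{e^{H(P)}}V\Big)^{1/3}.$$

In particular, its worst-case error is at least $c\,(Vn\epsilon^2)^{-1/3}$.

*Proof.* Write $H=H(P)$. Let $E_x=\{t:\ell_{S_P}(t)\le e^{-x}\}$, and let $p(x)$ be its Lebesgue measure. Since $H\le H-4+\int_{H-4}^\infty p(x)\,dx$, some $x$ has $p(x)\ge e^{-(x-H+4)/4}$. Fix such an $x$, and put $p=p(x)$ and $G=(pe^x/V)^{1/3}$. Then

$$pG\ge(e^{H-4}/V)^{1/3},$$

so it suffices to prove the lower bound $c\tau pG$.

If $G<3$, this follows from $\mathcal R(P)\ge\tau/150$. Otherwise let $g=\lfloor G\rfloor$. The grid has at most $N$ cells, so $8g\le g^3\le pe^x\le N$.

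Divide the $N$ quantile pieces $\mu_k$ from Step 2 of Lemma 6 into consecutive groups of sizes between $g$ and $2g$. Let $\bar\mu_1,\dots,\bar\mu_m$ be the group averages, and let $B_b$ be the union of the intervals $[z_{k-1},z_k]$ in group $b$. Apply Lemma 5 to these distributions, with $P_0=P$ and $\rho_b=g/N$.

For $1<b<m$, use the direction $\nu_b=\bar\mu_{b-1}-\bar\mu_{b+1}$. It has $\nu_b([0,t])=1$ in the interior of $B_b$. Its information $\mathcal I_b$ is at most $\alpha_b+C/(g\tau)^2$, where $\alpha_b=\sum_i\mathbb E(\int s_i\,d\nu_b)^2$.

Each $s_i$ has range at most $e^\epsilon-1\le2\epsilon$ and total variation at most $e^\epsilon V\epsilon\le3V\epsilon$. The supports of the $\bar\mu_b$ are ordered, so $\sum_b|\int s_i\,d\nu_b|\le6V\epsilon$. It follows that

$$\sum_b\alpha_b\le12Vn\epsilon^2\le12V/\tau^2 .$$

Let $\lambda_b$ be the Lebesgue measure of $E_x\cap B_b$. Then $\lambda_b\le2ge^{-x}$, and $\lambda=\sum_{1<b<m}\lambda_b\ge p-4ge^{-x}\ge p/2$. Therefore

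$$\frac1\lambda\sum_{1<b<m}\lambda_b\mathcal I_b\le\frac{48gV}{\tau^2pe^x}+\frac C{g^2\tau^2}\le\frac C{g^2\tau^2}.$$

By (5) and convexity, $\int_0^1e(t)\,dt\ge\frac12\sum_{1<b<m}\lambda_b\mathcal I_b^{-1/2}\ge cp\tau g$, as required. The uniform distribution has $H=\ln N$, which gives the last claim. ∎

For constant $V$, the exponent $1/3$ cannot be improved. Dividing the users among $k$ equally spaced threshold queries gives error $O(\tau\sqrt k+1/k)$, which is $O(\tau^{2/3})$ for the best $k$. Theorem 4 gives a rigorous form to the argument in [1] that blurring destroys detail, and shows that no decoder can repair the loss over the whole neighborhood.

## 7. Related Work

### 7.1 Numerical Distributions under LDP

The starting point of this work is the wavelet estimator of Zhao et al. [1]. Hierarchical and Haar mechanisms for range queries appear in [3], and splitting a hierarchy by thresholding noisy frequencies appears in [5]. The closest lower bound is that of Liu, Chang and Hu [4]. They prove the minimax rate $\log^2(n\epsilon^2)/(n\epsilon^2)$ for integrated squared cdf error over smooth positive densities, against fully interactive protocols. They use the van Trees inequality with cosine-squared priors and a Fisher information bound for LDP [15], as we do. Their rate concerns a class, while Theorem 1 concerns each distribution. Cube-root rates for threshold queries are studied in [17].

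### 7.2 Instance Optimality

Definition 2 is adapted from Feldman et al. [6], whose central-model results lose polylogarithmic factors. Their one-dimensional benchmark uses only two distributions. Duchi and Ruan [16] study local minimax risk under LDP through two-point problems as well. The entropy term cannot arise from such a benchmark, since it reflects many quantiles competing for one privacy budget.

### 7.3 Factorizations

Edmonds, Nikolov and Ullman [8] relate worst-case error of one-round protocols to factorization norms, up to logarithmic factors. Nikolov and Tang [9] study factorization norms for average errors and unbiased mechanisms. Lemma 1 combines three classical ideas: the Hilbert matrix bound for triangular matrices [18], the comparison between entropy and logarithmic rank [19], and alphabetic coding [20]. The doubly exponential layers in Lemma 7 are borrowed from Tandori's theorem on rearranged orthogonal series; see [21].

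## 8. Conclusion

We have determined, up to a universal constant, how accurately each distribution on $[0,1]$ can be estimated under LDP in Wasserstein distance. The price of privacy is governed by the entropy of the quantile gaps. Two rounds attain the optimum, one round loses a factor of order $\sqrt{\log\log n}$, and unimodal mechanisms pay exponentially in the entropy. The results are theoretical, and the constants have not been optimized. Theorems 3 and 4 are proved for $\epsilon\le1$. We do not treat the Kolmogorov–Smirnov distance or multivariate data.

## Appendix A. Proof of Lemma 2

Let $U=S\cup S'$, and take an optimal factorization for $U$. In each cell of $S'$, keep only the subcell with the smallest $\|v\|$. The retained vectors form a factorization for $S'$ of no greater cost. Thus $\gamma(S')\le\gamma(U)$.

Let $U_k$ be the part of $U$ in the closure of cell $k$ of $S$, rescaled to $[0,1]$. Index the cells of $U$ by pairs $(k,b)$ in lexicographic order. Then

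$$\mathbf 1((i,a)\le(k,b))=\mathbf 1(i\le k)+\mathbf 1(i=k)\mathbf 1(a\le b)-\mathbf 1(i=k).$$

Take optimal factorizations $(u_i,v_k)$ for $S$ and $(u^k_a,v^k_b)$ for each $U_k$. The vectors

$$\tfrac1{\sqrt3}\,(u_i,\ \mathbf e_i\otimes u^i_a,\ \mathbf e_i)\qquad\text{and}\qquad\sqrt3\,(v_k,\ \mathbf e_k\otimes v^k_b,\ -\mathbf e_k)$$

form a factorization for $U$. By the second upper bound in Lemma 1,

$$\gamma(U)\le\sqrt3\Big(\gamma(S)+\sum_k\ell_k\gamma(U_k)+1\Big)\le C\gamma(S)+C\int_0^1\Big(1+\ln\frac{\ell_S(t)}{\ell_U(t)}\Big)^2dt .$$

Since $\ell_U(t)\ge\min\{\operatorname{dist}(t,S),\operatorname{dist}(t,S')\}$,

$$\ln\frac{\ell_S(t)}{\ell_U(t)}\le\ln\frac{\ell_S(t)}{\operatorname{dist}(t,S)}+\ln_+\frac{\operatorname{dist}(t,S)}{\ell_{S'}(t)}+\ln\frac{\ell_{S'}(t)}{\operatorname{dist}(t,S')}.$$

For any grid and uniform $t$, the ratio of the distance to the grid to the cell length is uniform on $[0,1/2]$. The first and last terms therefore have bounded second moments. Since $\gamma(S)\ge1$, the lemma follows. ∎

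## Appendix B. Proof of Lemma 3

**A tail bound.** Our assumptions on $\epsilon$ and $\tau$ imply $e^\epsilon\tau^{2/3}\le2$. So (2) gives $\kappa^2\le Cn\tau^{4/3}\le Cn\tau/J$.

Let $I\in\mathcal D_j$ and $s\ge\max\{j\tau,Q(I)/5\}$. Using $\kappa\ge2$ and (2),

$$\mathbb E\zeta_I^2+s\sup|\zeta_I|\le\frac{C(n\tau^2+\kappa^2s)}{w_j}\le\frac{Cn\tau s}{jw_j}.$$

At least $n/3$ users take part, and $jw_j\ge1/(3\sqrt j)$. Bernstein's inequality yields

$$\mathbb P(|\hat p_I-Q(I)|\ge s)\le2\exp\Big(-\frac{cs}{\tau\sqrt j}\Big).\tag{8}$$

**Parts 1 and 2.** For $t\notin S_P$, let $d(t)$ be the least $j\ge1$ with $2^{-j}<\operatorname{dist}(t,S_P)$. For $j\ge d(t)$, the interval $I\in\mathcal D_j$ containing $t$ lies in an open quantile gap. Hence $P(I)\le2\tau$ and $Q(I)\le5\tau$. It can be split only if $\hat p_I-Q(I)\ge j\tau$. By (8), $\mathbb P(\hat d(t)>j)\le2e^{-c\sqrt j}$ for all $j\ge d(t)$. Therefore

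$$\mathbb E(\hat d(t)-d(t))_+^2\le C.\tag{9}$$

We have $d(t)\le1+\log_2(1/\operatorname{dist}(t,S_P))$ and

$$\int_0^1\ln\frac1{\operatorname{dist}(t,S_P)}\,dt=H(P)+1+\ln2 .$$

With (9), this proves part 1. Also $\operatorname{dist}(t,S_P)/\ell_{\hat S}(t)\le2^{1+\hat d(t)-d(t)}$, so Lemma 2 and (9) prove part 2.

**Part 3.** The integral equals $\sum_k|I_k|Q(I_k)$. Cells in $\mathcal D_J$ contribute at most $2^{-J}\le\tau$. Cells in $\mathcal D_j$ with mass at most $12j\tau$ contribute, over all $j$, at most $12\tau\int\hat d$. Part 1 bounds its expectation.

An interval $I\in\mathcal D_j$ with $j<J$ and $Q(I)>12j\tau$ is a cell only if $\hat p_I<Q(I)/2$. By (8), its expected contribution is at most

$$2|I|\,Q(I)\exp\Big(-\frac{cQ(I)}{\tau\sqrt j}\Big)\le C|I|\,\tau\sqrt j\,e^{-c\sqrt j}.$$

Summing over $I\in\mathcal D_j$ and over $j$ gives at most $C\tau$.

**Part 4.** If $\epsilon\le1$, then $T\le2$ and $\mathcal E$ always holds. Otherwise $|\zeta_I|\le CJ^{3/2}$, and Hoeffding's inequality gives

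$$\mathbb P\Big(|\hat p_I-Q(I)|>\frac1{TJ}\Big)\le2\exp\Big(-\frac{cn}{T^2J^5}\Big).$$

Here $T\le n^{1/3}$ and $J\le1+\log_2n$, and there are at most $4n$ intervals. With probability at least $1-C/n\ge1-C\tau$, none of these deviations occurs. Each prefix sum then has error at most $(J+1)/(TJ)\le2/T$. Clipping and taking running maxima do not increase the maximum error, because $(G_k)$ is nondecreasing and lies in $[0,1]$. ∎

## Appendix C. Proof of Lemma 5

The joint density of $(\xi,Z)$ is the prior density times $\prod_i\int q_i(z\mid y)Q_\xi(dy)$. Its logarithmic derivative in the direction $a$ is

$$\Lambda=\sum_i\int s_i\,d\nu_a+\Lambda_0,$$

where $\Lambda_0$ is the score of the prior. The prior satisfies $\mathbb E\Lambda_0^2=16\pi^2\sum_ba_b^2/\rho_b^2$.

For every input vector, $\prod_iq_i(z\mid x_i)$ integrates to one over $z$. Given $\xi$, the mean of $\int s_i\,d\nu_a$ is thus the total mass of a product measure with one factor $\nu_a$, which is zero. The same argument, with two factors $\nu_a$, shows that the terms for distinct users are uncorrelated. Hence $\mathbb E\Lambda^2=\mathcal I(a)$.

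Put $\Delta=F_{Q_\xi}(t)-\hat F(t)$ and $\theta=\nu_a([0,t])$, and assume $\theta\ne0$. For fixed $Z$, the derivative of $\Delta$ in the direction $a$ is $\theta$. Let $\varphi_r$ denote clipping to $[-r,r]$. The prior vanishes on the boundary of its box, so integration by parts gives

$$|\theta|\,\mathbb P(|\Delta|<r)=|\mathbb E[\varphi_r(\Delta)\Lambda]|\le r\sqrt{\mathcal I(a)} .$$

Integrating $\mathbb P(|\Delta|\ge r)\ge1-r\sqrt{\mathcal I(a)}/|\theta|$ over $0\le r\le|\theta|/\sqrt{\mathcal I(a)}$ proves (5).

For the last claim, given $\xi$, the variable $\int s_i\,d\mu$ has mean one and lies in $[e^{-\epsilon},e^\epsilon]$. Its variance is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon})=1/(n\tau^2)$. The same holds for $\mu'$. The difference has second moment at most $4/(n\tau^2)$, and we sum over $i$. ∎

## Appendix D. Proof of Tightness in Theorem 2

Let $M=\lfloor\log_2\log_2(1/\tau)\rfloor$. If $M<6$, then $L$ is bounded and a point mass suffices. Assume $M\ge6$, put $K=K_M\le N$, and identify $\{1,\dots,K\}$ with the intervals of $\mathcal D_{2^M}$.

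For $M/2\le m\le M$, let $i(m,k)$ be the last index inside interval $k$ of $\mathcal D_{2^m}$. Let $\pi_m$ be uniform on the $K_m$ indices $i(m,k)$. Define the probability vector

$$\ell=\sum_m2^{-m}\pi_m+\Big(1-\sum_m2^{-m}\Big)\delta_K .$$

All its entries are positive. Let $S$ be the grid with these cell lengths, and let $P$ be uniform on the $K-1$ points of $S\setminus\{0,1\}$. Each atom has mass greater than $1/N$, so $S_P=S$. The entropy bound for mixtures gives

$$H(P)\le\ln(M+2)+\sum_m2^{-m}\ln K_m\le CM .$$

Take an optimal factorization for $S$, and let $u(x)=u_i$ on interval $i$ of $\mathcal D_{2^M}$. For interior $k$, (6) gives

$$\langle\Phi_{m,k},v_{i(m,k)}\rangle=\sum_{r>0}c_r\ge2^{m-4}.$$

By Cauchy–Schwarz, convexity and Lemma 7,

$$\gamma(P)\ge\sum_m\frac{2^{-m}}{K_m}\sum_{k\text{ interior}}\frac{2^{m-4}}{\|\Phi_{m,k}\|}\ge c\sum_m\beta_m^{-1/2}\ge cM^{3/2}.$$

Since $M\ge cL$, we conclude that $\gamma(P)\ge c(1+H(P))\sqrt L$. ∎
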